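# Unboundedness Is the Only Obstacle to Sobolev Approximation by Feedforward Networks on Jordan Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We determine which functions a network with one hidden layer can approximate, along with their derivatives, when the inputs range over the interior of an arbitrary simple closed curve in the plane. For all $m\ge2$ and $1\le p<\infty$, the closure of the networks in $W^{m,p}$ is exactly the closure of those Sobolev functions whose derivatives up to order $m-2$ are bounded. In particular, every bounded function in $W^{2,p}$ can be approximated. Without boundedness, the two highest orders of derivatives can still be approximated simultaneously. All orders can be approximated on $\sigma$-John domains with $\sigma<2p+1$, and the exponent $2p+1$ is sharp. For the uniform criterion, networks are universal on every Jordan domain and for every order.*

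**Keywords**—Multilayer feedforward networks, Universal approximation, Sobolev spaces, Jordan domains, John domains, Approximation of derivatives.

## 1. INTRODUCTION

Hornik, Stinchcombe, and White (1990) showed that feedforward networks can approximate a function together with its derivatives. Hornik (1991) proved that any sufficiently smooth, bounded and nonconstant activation function will do, and Pinkus (1999, Theorem 4.1) gives the result for all sufficiently smooth nonpolynomial ones. These theorems concern targets which are smooth on the whole input space.

Many targets, such as the solution of a boundary value problem, are defined only on a region $\Omega$ and have no smooth continuation. The shape of $\Omega$ then matters. Hornik (1991, Section 3) raises this issue for two performance criteria. For uniform approximation of derivatives, he relies on the target being extendable. For approximation in the mean, he explains that $\Omega$ should not lie on both sides of its boundary, and treats domains which are starshaped or have the segment property. This leaves open what networks can do if one-sidedness is all that we know. In the plane, the basic case is that of a *Jordan domain*, the interior of a simple closed curve.

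The problem amounts to describing the closure of the globally smooth functions. For first derivatives, Lewis (1987) proved that they are dense in $W^{1,p}(\Omega)$ for every Jordan domain and $1<p<\infty$. Koskela and Zhang (2016) added $p=1$. For higher orders, Nandi, Rajala, and Schultz (2019) showed that the derivatives of the single order $m$ can be approximated. Their result controls the full Sobolev norm when $\Omega$ supports a Poincaré inequality, and they list the general case as open. Other sufficient conditions and counterexamples are found in Smith, Stanoyevitch, and Stegenga (1994) and Bishop (1996).

The first order theory begins by truncating the target. At higher orders one would like to truncate its gradient, but a truncated gradient is no longer a gradient. We show that on a Jordan domain this defect can be repaired, at a cost which does not depend on the shape of the domain. This identifies the closure of the networks in every Sobolev norm, and leads to the sharp geometric exponent for universality. We also settle the uniform problem for all Jordan domains.

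## 2. RESULTS

Points of $R^2$ are written $z=(x,y)$. The functions implemented by networks with two inputs, one hidden layer and activation function $\psi$ form the set

$$\mathfrak N(\psi)=\Big\{z\mapsto\sum_{i=1}^n\beta_i\,\psi(a_i\cdot z-b_i):\ n\ge1,\ a_i\in R^2,\ \beta_i,b_i\in R\Big\}.$$

Throughout, $\psi\in C^m(R)$ is bounded and nonconstant, and $1\le p<\infty$. We use one fact about networks (Hornik, 1991, Theorem 3): every function in $C^m(R^2)$ can be approximated by elements of $\mathfrak N(\psi)$, uniformly on any given compact set, together with all derivatives of order at most $m$.

We write $\nabla^jf=(D^\alpha f)_{|\alpha|=j}$, and $\|\cdot\|_{p,A}$ for the $L^p$ norm over $A$ with respect to Lebesgue measure. The Sobolev space $W^{m,p}(\Omega)$ consists of the functions whose weak derivatives satisfy

$$\|f\|_{m,p,\Omega}=\sum_{j\le m}\|\nabla^jf\|_{p,\Omega}<\infty .$$

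It is the completion of the space called $H^{m,p}(\Omega)$ in Hornik (1991). The space $W^{l,\infty}(\Omega)$ consists of the functions whose derivatives of orders $0,\dots,l$ are essentially bounded. The boundary of a Jordan domain may have infinite length or positive area.

**Theorem 1:** *Let $\Omega$ be a Jordan domain and $m\ge2$. Then $\mathfrak N(\psi)$ and $W^{m,p}(\Omega)\cap W^{m-2,\infty}(\Omega)$ have the same closure in $W^{m,p}(\Omega)$. In particular, every bounded function in $W^{2,p}(\Omega)$ is a limit of networks in the norm of $W^{2,p}(\Omega)$.*

The next result needs no boundedness.

**Theorem 2:** *Let $\Omega$ be a Jordan domain, $m\ge2$, and let $f\in W^{m,p}_{\rm loc}(\Omega)$ have $\nabla^{m-1}f$ and $\nabla^mf$ in $L^p(\Omega)$. Then there are $g_n\in\mathfrak N(\psi)$ such that*

$$\|\nabla^{m-1}(f-g_n)\|_{p,\Omega}+\|\nabla^{m}(f-g_n)\|_{p,\Omega}\to0,$$

*and such that the derivatives of lower order converge in $L^p$ on compact subsets of $\Omega$.*

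Let $\delta(z)$ be the distance from $z$ to the complement of $\Omega$, and let $\sigma\ge1$. A bounded domain is *$\sigma$-John* if there are $z_0\in\Omega$ and $c>0$ such that each $z\in\Omega$ can be joined to $z_0$ by a curve $\gamma$, parametrized by arc length from $z$, with $\delta(\gamma(t))\ge ct^\sigma$. Larger values of $\sigma$ permit narrower passages.

**Theorem 3:** *Let $m\ge2$.*

*(a) If $\sigma<2p+1$, then $\mathfrak N(\psi)$ is dense in $W^{m,p}(\Omega)$ for every $\sigma$-John Jordan domain $\Omega$.*

*(b) If $\sigma>2p+1$, there are a $\sigma$-John Jordan domain $\Omega$ and a function $f\in C^\infty(\Omega)\cap W^{m,p}(\Omega)$ such that*

$$\inf_{g\in C^m(R^2)}\big(\|\nabla^{m-2}(f-g)\|_{p,\Omega}+\|\nabla^{m}(f-g)\|_{p,\Omega}\big)>0 .$$

Finally, let $C_b^m(\Omega)$ be the space of functions whose derivatives of orders $0,\dots,m$ are bounded and uniformly continuous on $\Omega$, with the norm $\max_{j\le m}\sup_\Omega|\nabla^jf|$.

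**Theorem 4:** *For every Jordan domain $\Omega$ and every $m\ge0$, $\mathfrak N(\psi)$ is dense in $C_b^m(\Omega)$.*

## 3. DISCUSSION

For $m=1$ there are no derivatives of order $m-2$, and the statements of Theorems 1 and 2 reduce to the theorem of Lewis (1987) and Koskela and Zhang (2016). Theorem 2 also strengthens the result of Nandi et al. (2019) for targets with $\nabla^{m-1}f\in L^p$, by controlling that derivative as well. On $\sigma$-John domains, their Poincaré hypothesis is available for $\sigma<p+1$ and can fail for $\sigma>p+1$ (Hajłasz & Koskela, 1998). Theorem 3 shows that universality persists well beyond this range. For mean square error the critical exponent is 5 rather than 3.

Theorem 1 gives a necessary and sufficient condition: networks are universal in $W^{m,p}(\Omega)$ if and only if the functions with bounded derivatives up to order $m-2$ are dense there. For $m=2$ it also compares architectures. A finite feedforward network of any depth, with any locally bounded activation functions, implements a bounded function on $\Omega$. Hence whatever such networks can approximate in $W^{2,p}(\Omega)$ can already be approximated with one hidden layer and the given $\psi$. Similarly, if a continuous energy functional on $W^{2,p}(\Omega)$ has a bounded minimizer, its infimum over $\mathfrak N(\psi)$ is the true minimum.

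Theorem 3(b) marks the limits of the positive results. Boundedness cannot be omitted from Theorem 1, and the order $m-2$ cannot be added in Theorem 2. For $p>2$ and $m\ge3$, the example can be chosen with bounded derivatives up to order $m-3$, so the order $m-2$ in Theorem 1 cannot be lowered either. That bounded functions need not be dense in higher order Sobolev spaces on general domains was shown by Maz'ya and Netrusov (1995).

Theorem 4 covers targets which have no smooth extension. For example, remove the cusp $\{x\ge0,\ |y|\le e^{-1/x}\}$ from the unit disc, and let $f=x^{m+1}$ above the cusp and $f=0$ elsewhere. Then $f\in C_b^m(\Omega)$, although $f$ is not even Lipschitz. Some assumption on $\Omega$ is needed: on the complement of the Cantor set in $(0,1)$, the Cantor function cannot be approximated uniformly together with its derivative. The closest earlier result is that of Frerick, Loosveldt, and Wengenroth (2020), who prove first order density for continuously differentiable functions on compact sets.

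Theorems 1 and 4 extend to bounded domains whose boundary consists of finitely many disjoint simple closed curves. Indeed, by the Schoenflies theorem each point of $\overline\Omega$ has a neighborhood whose intersection with $\Omega$ lies in a Jordan subdomain of $\Omega$. One approximates on finitely many such subdomains and combines the results by a fixed smooth partition of unity. By the theorem of Pinkus cited above, all our results also hold for nonpolynomial $\psi\in C^m(R)$.

### Concluding Remark

Our results concern two inputs, and the proofs depend on plane topology. In higher dimensions, simple connectivity does not even ensure that functions with bounded gradient are dense in $W^{1,p}$ (Koskela, Rajala, & Zhang, 2017). We do not decide the borderline case $\sigma=2p+1$, and we give no bounds on the number of hidden units.

## 4. PROOFS

By Hornik's theorem it suffices to construct approximants in $C^\infty(R^2)$. Lemmas 1 and 2 produce a first approximant, which is accurate at order $m$. They adapt the constructions of Koskela and Zhang (2016) and Nandi et al. (2019), which use polynomial estimates of Jones (1981). The new steps are Lemmas 3 and 4, which allow us to truncate the derivatives of order $m-1$ while keeping the lower ones bounded.

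All domains lie in a fixed disc about the origin. Until the proof of Theorem 3, $C$ denotes constants depending only on $m$, $p$ and this disc. We write $B(z,r)$ for open discs. We freely use Sard's theorem, the coarea formula, and the facts on maximal functions and Whitney squares in Stein (1970). We also need Janiszewski's theorem (Pommerenke, 1992, Chapter 1): *if two closed subsets of the sphere have connected intersection, and neither separates the points $a$ and $b$, then their union does not separate $a$ and $b$.*

Let $\Omega$ be a Jordan domain. Let $\rho(a,b)$ be the infimum of the diameters of paths joining $a$ and $b$ in $\Omega$. This is a metric, and $\rho(a,b)\ge|a-b|$. By the Schoenflies theorem,

$$\rho(a,b)\to0\quad\text{uniformly as }|a-b|\to0,\qquad a,b\in\Omega. \tag{1}$$

Fix $z_0\in\Omega$. For small $\varepsilon>0$, let $K=K_\varepsilon$ be the component of $\{\delta>\varepsilon\}$ containing $z_0$. Every compact subset of $\Omega$ lies in $K_\varepsilon$ for small $\varepsilon$. Applying this to finite nets in $\Omega$ and using (1), we get

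$$\sup_{z\in\Omega}\rho(z,K_\varepsilon)\to0\qquad(\varepsilon\to0). \tag{2}$$

**Lemma 1.** There are finitely many open sets $A_\nu\subset\Omega$, with overlap at most $C$, functions $\chi_\nu\in C^\infty(R^2)$, and points $a_\nu\in K$ with the following properties. On $\Omega$ we have $\sum\chi_\nu=1$ and $|\nabla^j\chi_\nu|\le C\varepsilon^{-j}$ for $j\le m$, and $\chi_\nu$ vanishes near each point of $\Omega\setminus A_\nu$. Moreover, for $z\in A_\nu\cap A_\mu$:

(a) $|z-a_\nu|\le\rho(z,K)+14\varepsilon$.

(b) If $\rho(z,K)>3\varepsilon$, then $a_\nu=a_\mu$.

(c) If $\rho(z,K)\le3\varepsilon$, then $a_\nu$ and $a_\mu$ are the ends of a sequence of at most $C$ points of $K\cap B(z,54\varepsilon)$ with consecutive distances at most $\varepsilon$.

**Proof:** We first establish a separation principle.

(S) *If $X\subset\overline K$ is compact, and $a,b\in K$ are joined by a path in $\Omega$ whose $\rho$-distance from $X$ exceeds $\varepsilon$, then they are joined by a path in $K\setminus X$.*

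Note that $\delta=\varepsilon$ on $\partial K$. Let $Y$ be the union of the complement of $\Omega$ in the sphere and all segments of length $\varepsilon$ from $X\cap\partial K$ to $\partial\Omega$. Then $Y$ is closed and connected, misses $K$, and contains $X\setminus K$. Let $F_1$ be the complement of $K$ and let $F_2=X\cup Y$, so that $F_1\cap F_2=Y$. The set $F_1$ does not separate $a$ and $b$, because $K$ is connected. Neither does $F_2$, because the given path misses it. Janiszewski's theorem yields (S).

Now let $\Gamma$ be a component of the open set $\{z\in\Omega:\rho(z,K)>2\varepsilon\}$. We claim that any $a,b\in K$ with $\rho(a,\Gamma),\rho(b,\Gamma)<3\varepsilon$ satisfy $\rho(a,b)\le10\varepsilon$. Otherwise every path from $a$ to $b$ in $K$ meets

$$X=\{z\in\overline K:\rho(z,a)=5\varepsilon\}.$$

But we can go from $a$ to $\Gamma$ within $\{\rho(\cdot,a)<3\varepsilon\}$, continue in $\Gamma$, and reach $b$ within $\{\rho(\cdot,a)>7\varepsilon\}$. This path has $\rho$-distance at least $2\varepsilon$ from $X$, contradicting (S).

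Given $z\in\Gamma$, follow a path of diameter less than $\rho(z,K)+\varepsilon$ from $z$ to $K$, and stop shortly before it first leaves $\Gamma$. This gives $b\in K$ with $\rho(b,\Gamma)<3\varepsilon$ and $\rho(z,b)\le\rho(z,K)+4\varepsilon$. Fix one point $a_\Gamma\in K$ with $\rho(a_\Gamma,\Gamma)<3\varepsilon$. By the claim,

$$\rho(z,a_\Gamma)\le\rho(z,K)+14\varepsilon\qquad(z\in\Gamma). \tag{3}$$

Take a smooth partition of unity $\{\varphi_i\}$ of the plane, obtained by scaling a fixed periodic one, with $\varphi_i$ compactly supported in a disc $B_i$ of diameter $\varepsilon$. Let $\nu$ run through the pairs $(i,A_\nu)$, where $A_\nu$ is a component of $B_i\cap\Omega$ meeting the support of $\varphi_i$. Put $\chi_\nu=\varphi_i1_{A_\nu}$ on $\Omega$.

By (1), every point of $\overline\Omega\cap\operatorname{supp}\varphi_i$ has a neighborhood whose intersection with $\Omega$ lies in a single component of $B_i\cap\Omega$. Hence there are finitely many $\nu$, and near each point of $\overline\Omega$ the function $\chi_\nu$ agrees on $\Omega$ with $\varphi_i$ or with $0$. A further partition of unity extends $\chi_\nu$ to an element of $C^\infty(R^2)$.

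Each $A_\nu$ has $\rho$-diameter at most $\varepsilon$. If it lies in some $\Gamma$, put $a_\nu=a_\Gamma$. Otherwise choose $a_\nu\in K$ with $\rho(a_\nu,A_\nu)<3\varepsilon$. In both cases $\rho(z,a_\nu)\le\rho(z,K)+14\varepsilon$ on $A_\nu$, which gives (a). In case (b), the sets $A_\nu$ and $A_\mu$ lie in the same $\Gamma$.

In case (c), we have $\rho(z,a_\nu)\le17\varepsilon$ and $\rho(a_\nu,a_\mu)\le34\varepsilon$. By (S) with $X=\overline K\cap\partial B(a_\nu,37\varepsilon)$, the two points are joined in $K\cap B(z,54\varepsilon)$. Take a shortest sequence in this set from $a_\nu$ to $a_\mu$ with steps at most $\varepsilon$. Its nonconsecutive points are more than $\varepsilon$ apart, so it has at most $C$ terms. ∎

From here until the proof of Theorem 4, $m\ge2$. We abbreviate

$$|f|_{\rm low}(z)=\max_{j\le m-2}|\nabla^jf(z)|.$$

**Lemma 2.** Let $f\in C^\infty(\Omega)$ with $\nabla^mf\in L^p(\Omega)$, and let $L\subset\Omega$ be compact. There are $v_\varepsilon\in C^\infty(R^2)$, equal to $f$ near $L$, such that as $\varepsilon\to0$:

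(a) $\nabla^jv_\varepsilon\to\nabla^jf$ locally uniformly in $\Omega$ for $j\le m-1$.

(b) $\limsup\|\nabla^mv_\varepsilon\|_{p,\overline\Omega\setminus L}\le C\|\nabla^mf\|_{p,\Omega\setminus L}$.

(c) If $|f|_{\rm low}\le N$, then for each $M>0$ and all sufficiently small $\varepsilon$,

$$|v_\varepsilon|_{\rm low}\le N_1:=C(1+N+\|\nabla^mf\|_{1,\Omega})\quad\text{on }\{z\in\Omega:|\nabla^{m-1}v_\varepsilon(z)|\le3M\}.$$

**Proof:** For $a\in K$, let $P_a$ be the polynomial of degree at most $m-1$ for which $D^\alpha(f-P_a)$ has mean zero on $B(a,\varepsilon)$ whenever $|\alpha|\le m-1$. Put $u_\varepsilon=\sum\chi_\nu P_{a_\nu}$. Let $F=|\nabla^mf|$ on $\Omega$ and $F=0$ elsewhere, and let $F_\varepsilon(z)$ be the mean of $F$ over $B(z,55\varepsilon)$. Then $F_\varepsilon$ is continuous, and $F_\varepsilon\to F$ in $L^p(R^2)$.

Let $a,b$ be consecutive points in Lemma 1(c). The discs $B(a,\varepsilon)$ and $B(b,\varepsilon)$ share a disc of radius $\varepsilon/2$. By Poincaré's inequality, the mean of $|P_a-P_b|$ over that disc is at most $C\varepsilon^mF_\varepsilon(z)$. Equivalence of norms on polynomials then gives

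$$|\nabla^j(P_a-P_b)(z)|\le C\varepsilon^{m-j}F_\varepsilon(z).$$

Sum along the sequence and apply Leibniz' rule to $\sum_\nu\chi_\nu(P_{a_\nu}-P_{a_\mu})$. The result is

$$|\nabla^j(u_\varepsilon-P_{a_\mu})(z)|\le C\varepsilon^{m-j}F_\varepsilon(z),\qquad z\in A_\mu,\ j\le m. \tag{4}$$

In the case of Lemma 1(b), we have $u_\varepsilon=P_{a_\mu}$ near $z$, and (4) is trivial.

By (4), Lemma 1(a) and the smoothness of $f$, assertion (a) holds for $u_\varepsilon$. Also $|\nabla^mu_\varepsilon|\le CF_\varepsilon$ on $\Omega$, and by continuity on $\overline\Omega$. Fix $\zeta\in C_0^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ near $L$, and put

$$v_\varepsilon=\zeta f+(1-\zeta)u_\varepsilon .$$

Then (a) holds, and $|\nabla^mv_\varepsilon|\le F+CF_\varepsilon+o(1)$ uniformly on $\overline\Omega$. This gives (b).

On the support of $\zeta$, (c) follows from (a). Elsewhere $v_\varepsilon=u_\varepsilon$. The definition of $P_a$ and downward induction on the order give

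$$|P_a|_{\rm low}(z)\le C\big(N+(|z-a|+\varepsilon)\,|\nabla^{m-1}P_a|\big). \tag{5}$$

Let $z\in A_\mu$ and $a=a_\mu$. Suppose first that $\rho(z,K)\le3\varepsilon$. Then $|z-a|\le17\varepsilon$, and the divergence theorem on $B(a,\varepsilon)$ gives $|\nabla^{m-1}P_a|\le CN/\varepsilon$. Since $\varepsilon^2F_\varepsilon\le C\|F\|_{1,\Omega}$, the bound follows from (4) and (5).

If instead $\rho(z,K)>3\varepsilon$, then $u_\varepsilon=P_a$ near $z$. At the points considered in (c) we thus have $|\nabla^{m-1}P_a|\le3M$. By (2) and Lemma 1(a), $|z-a|\to0$ uniformly, so (5) again gives the bound. ∎

In the next two lemmas, $U$ is a Jordan domain with $C^\infty$ boundary. It is essential that the constants do not depend on $U$.

A *field* is a family $\Phi=(\Phi_\alpha)_{|\alpha|=m-1}$ of functions on $\overline U$. Let $e_\alpha(z)$ be the polynomial $\xi\mapsto(\xi-z)^\alpha/\alpha!$. For an oriented smooth arc $J$ define

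$$\langle\Phi\rangle_J=-\sum_{|\alpha|=m-1}\int_J\Phi_\alpha(z)\,d e_\alpha(z),$$

where the differential is taken with respect to $z$. This is a polynomial in $\xi$ of degree at most $m-2$. Let $T_zw$ be the Taylor polynomial of $w$ at $z$ of degree $m-2$. Differentiating $T_zw$ with respect to $z$ gives a telescoping sum, from which

$$\langle\nabla^{m-1}w\rangle_J=T_bw-T_aw\qquad\text{if }J\text{ runs from }a\text{ to }b. \tag{6}$$

Fix a norm on the polynomials of degree at most $m-2$, and define the seminorm

$$[\Phi]=\sup\{|\langle\Phi\rangle_J|:\ J\text{ a subarc of }\partial U\}.$$

**Lemma 3.** For every Lipschitz field $\Phi$ there is $w\in C^\infty(\overline U)$ with

$$\|\nabla^mw\|_{p,U}+\|\nabla^{m-1}w-\Phi\|_{p,U}+[\nabla^{m-1}w-\Phi]\le C\|\nabla\Phi\|_{p,U}.$$

**Proof:** We may treat the components separately, so assume that only $\varphi=\Phi_\alpha$ is nonzero. If $\varphi$ is constant, a polynomial will do. Otherwise the right side is positive. Approximating $\varphi$ both uniformly and in $W^{1,p}(U)$, we may then assume $\varphi\in C^\infty(\overline U)$.

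Fix $z_*\in\partial U$ and $h>0$. The critical values of $\varphi$ and of $\varphi|_{\partial U}$, together with $\varphi(z_*)$, form a compact null set. Choose a finite union $I$ of closed intervals which avoids this set and covers the range of $\varphi$ up to measure $h$.

For $t\in I$, the set $\{\varphi=t\}$ is a finite family $\mathcal C_t$ of disjoint smooth curves. Each $\gamma\in\mathcal C_t$ is either closed or an arc with both ends on $\partial U$, and so divides $\overline U$ into two parts. Let $E_\gamma$ be the part not containing $z_*$. Put $s_\gamma=1$ if $\varphi$ increases on entering $E_\gamma$, and $s_\gamma=-1$ otherwise. Off the level set,

$$1_{\{\varphi>t\}}-1_{\{\varphi(z_*)>t\}}=\sum_{\gamma\in\mathcal C_t}s_\gamma1_{E_\gamma},$$

since both sides have the same jumps and vanish at $z_*$. Consequently

$$\tilde\varphi=\varphi(z_*)+\int_I\sum_{\gamma\in\mathcal C_t}s_\gamma1_{E_\gamma}\,dt\qquad\text{satisfies}\qquad|\tilde\varphi-\varphi|\le h.$$

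Let $\tilde\Phi$ be the field with the single nonzero component $\tilde\Phi_\alpha=\tilde\varphi$.

Over each interval of $I$, the curves form finitely many smooth families. We can therefore choose $z_\gamma\in\gamma$ continuously in each family, and the diameters $r_\gamma$ of the curves have a positive lower bound. Take $\zeta\in C_0^\infty(B(0,3))$ equal to 1 on $B(0,2)$, and put

$$p_\gamma(z)=\frac{(z-z_\gamma)^\alpha}{\alpha!},\qquad u_\gamma(z)=\zeta\Big(\frac{z-z_\gamma}{r_\gamma}\Big)p_\gamma(z),\qquad B_\gamma=B(z_\gamma,3r_\gamma).$$

Then

$$|\nabla^ju_\gamma|\le Cr_\gamma^{m-1-j}\,1_{B_\gamma},\qquad j\le m. \tag{7}$$

Since $p_\gamma-u_\gamma$ vanishes near $\gamma$, the function $1_{E_\gamma}(p_\gamma-u_\gamma)$ is smooth on $\overline U$. Each of its derivatives is bounded uniformly for $t\in I$. Hence

$$w(z)=\varphi(z_*)\frac{z^\alpha}{\alpha!}+\int_I\sum_{\gamma\in\mathcal C_t}s_\gamma1_{E_\gamma}(z)\,(p_\gamma-u_\gamma)(z)\,dt$$

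belongs to $C^\infty(\overline U)$, and

$$\nabla^{m-1}w-\tilde\Phi=-\int_I\sum_\gamma s_\gamma1_{E_\gamma}\nabla^{m-1}u_\gamma\,dt,\qquad \nabla^mw=-\int_I\sum_\gamma s_\gamma1_{E_\gamma}\nabla^mu_\gamma\,dt. \tag{8}$$

By (7) and $r_\gamma\le C$, both expressions are bounded pointwise by $CG$, where

$$G=\int_I\sum_{\gamma\in\mathcal C_t}r_\gamma^{-1}1_{B_\gamma}\,dt .$$

We estimate $G$ by duality with the maximal function, a device familiar from Bojarski (1988). Let $g\ge0$ belong to $L^q(R^2)$, where $q\in(1,\infty]$ is conjugate to $p$. Let $g^*$ be its uncentered maximal function. The length of $\gamma$ is at least $r_\gamma$, so

$$r_\gamma^{-1}\int_{B_\gamma}g\le Cr_\gamma\inf_\gamma g^*\le C\int_\gamma g^*\,ds .$$

The coarea formula and the maximal theorem give

$$\int Gg\le C\int_U|\nabla\varphi|\,g^*\le C\|\nabla\varphi\|_{p,U}\|g\|_{q,R^2}.$$

Thus $\|G\|_{p,U}\le C\|\nabla\varphi\|_{p,U}$.

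It remains to estimate the boundary seminorm. If $J$ is a subarc of $\partial U$, then $J\cap E_\gamma$ consists of at most two arcs. By (6), $\langle1_{E_\gamma}\nabla^{m-1}u_\gamma\rangle_J$ is a sum of at most four terms $\pm T_zu_\gamma$. By (7), each has norm at most $Cr_\gamma$. Hence (8) and the coarea formula give

$$[\nabla^{m-1}w-\tilde\Phi]\le C\int_I\sum_\gamma r_\gamma\,dt\le C\|\nabla\varphi\|_{1,U}\le C\|\nabla\varphi\|_{p,U}.$$

Replacing $\tilde\Phi$ by $\Phi$ costs at most $Ch(1+\operatorname{length}\partial U)$. We finish by taking $h$ small. ∎

**Lemma 4.** Let $v\in C^\infty(\overline U)$ and $V=\nabla^{m-1}v$. Let $L\subset U$ be compact and connected, and let $M>\max_L|V|$. There is a Lipschitz function $\theta:\overline U\to[0,1]$ which equals 1 near $L$, vanishes where $|V|\ge2M$, and satisfies $|V||\nabla\theta|\le C|\nabla^mv|$ almost everywhere. If $|v|_{\rm low}\le N$ on $\{|V|\le2M\}$, then also

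$$[\theta V]\le C(N+\|\nabla^mv\|_{1,U}).$$

**Proof:** For $t\ge M$, let $G_t$ be the component of $\{z\in\overline U:|V(z)|<t\}$ containing $L$. Put

$$\theta=\frac1M\int_M^{2M}1_{G_t}\,dt .$$

Then $\theta=1$ on $G_M$, and $\theta=0$ where $|V|\ge2M$. The function $1_{G_t}$ can take different values at the ends of a path only if $t$ lies in the range of $|V|$ on that path. So $\theta$ is Lipschitz and $|\nabla\theta|\le|\nabla V|/M$ almost everywhere. This proves the first assertions.

For almost every $t\in(M,2M)$, the number $t^2$ is a regular value of $|V|^2$ and of its restriction to $\partial U$. The set $\{|V|=t\}$ then consists of finitely many disjoint closed curves and arcs with ends on $\partial U$. They cut $\overline U$ into regions, one of which is $G_t$. Each curve separates $\overline U$, so the complement of $G_t$ is the disjoint union of the closed far sides of the curves bordering $G_t$. It follows that either $G_t$ misses $\partial U$, or $\partial U\setminus G_t$ is a finite disjoint union of arcs, each having the same ends as one level curve. Different arcs correspond to different curves.

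Let $J$ be a subarc of $\partial U$ meeting $G_t$. Let the successive components of $J\cap G_t$ run from $a_i$ to $b_i$, for $i=1,\dots,n$. By (6),

$$\langle1_{G_t}V\rangle_J=T_{b_n}v-T_{a_1}v-\sum_{i<n}(T_{a_{i+1}}v-T_{b_i}v).$$

The first two terms have norm at most $CN$. The points $b_i$ and $a_{i+1}$ are joined by a level curve $\gamma_i$, on which $|V|\le2M$. Applying (6) along $\gamma_i$ bounds the $i$th difference by $CM\operatorname{length}\gamma_i$. Therefore

$$|\langle1_{G_t}V\rangle_J|\le CN+CM\operatorname{length}\{|V|=t\}.$$

Average over $t\in(M,2M)$ and use the coarea formula. ∎

We shall also use the inequality

$$\sup_U|g|\le\sup_{\partial U}|g|+C\|\nabla^2g\|_{1,U},\qquad g\in C^\infty(\overline U). \tag{9}$$

To prove it, let $t$ be a regular value between $\sup_{\partial U}g$ and $\sup_Ug$. The set $\{g=t\}$ contains a smooth closed curve. Its total absolute curvature is at least $2\pi$, and its curvature is at most $C|\nabla^2g|/|\nabla g|$. Integrate over $t$ by the coarea formula, and repeat the argument for $-g$.

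**Proof of Theorems 1 and 2:** Let $f$ be as in Theorem 2. We speak of the *bounded case* if in addition $|f|_{\rm low}\le N$.

We may assume $f\in C^\infty(\Omega)$. Indeed, following Meyers and Serrin (1964), take a locally finite smooth partition of unity $\{\zeta_i\}$ on $\Omega$, mollify each $\zeta_if$ finely, and sum. The result differs from $f$ by arbitrarily little in $W^{m,p}(\Omega)$. In the bounded case it still has bounded derivatives up to order $m-2$. To see this, expand by Leibniz' rule. The terms in which $\zeta_i$ is not differentiated add up to at most $CN$. The other terms are continuous and add up to zero before mollification, so their sum after mollification can be made uniformly small.

Choose connected compact sets $L_n$ exhausting $\Omega$, and numbers $M_n>\max_{L_n}|\nabla^{m-1}f|$. Put

$$\eta_n=\frac1n+\|\nabla^{m-1}f\|_{p,\Omega\setminus L_n}+\|\nabla^mf\|_{p,\Omega\setminus L_n},$$

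so that $\eta_n\to0$. Fix $n$ and apply Lemma 2 with $L=L_n$. Write $v=v_\varepsilon$ and $V=\nabla^{m-1}v$. For small $\varepsilon$,

$$\|\nabla^mv\|_{p,\overline\Omega\setminus L_n}\le C\eta_n,\qquad\|\min(|V|,2M_n)\|_{p,\Omega\setminus L_n}\le\eta_n. \tag{10}$$

The second estimate follows from Lemma 2(a) and bounded convergence. In the bounded case, we also take $\varepsilon$ so small that Lemma 2(c) holds with $M=M_n$.

Every neighborhood of $\overline\Omega$ contains the closure of a smooth Jordan domain $U\supset\overline\Omega$. For instance, one may use a level curve of the exterior Riemann map. Choose $U$ so close to $\overline\Omega$ that

$$\|\nabla^mv\|_{p,U\setminus L_n}\le C\eta_n .$$

In the bounded case, continuity and compactness allow us to require also that $|v|_{\rm low}\le2N_1$ on $\{z\in\overline U:|V|\le2M_n\}$.

Let $\theta$ be given by Lemma 4 for $L_n$ and $M_n$, and put $\Phi=(1-\theta)V$. This field vanishes near $L_n$ and satisfies $|\nabla\Phi|\le C|\nabla^mv|$. Hence $\|\nabla\Phi\|_{p,U}\le C\eta_n$. Let $w$ be given by Lemma 3, and put $h_n=v-w$. Then

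$$\nabla^{m-1}h_n=\theta V-(\nabla^{m-1}w-\Phi),\qquad\nabla^mh_n=\nabla^mv-\nabla^mw. \tag{11}$$

Near $L_n$ we have $v=f$ and $\theta=1$, and everywhere $|\theta V|\le\min(|V|,2M_n)$. Thus (10), (11) and Lemma 3 give

$$\|\nabla^{m-1}(h_n-f)\|_{p,\Omega}+\|\nabla^m(h_n-f)\|_{p,\Omega}\le C\eta_n. \tag{12}$$

Add a polynomial of degree at most $m-2$ to $h_n$ so that $D^\alpha(h_n-f)$ has mean zero on a fixed closed disc $B\subset\Omega$ for all $|\alpha|\le m-2$. This does not affect (11) or (12). By Poincaré's inequality on smooth subdomains, the lower derivatives now converge in $L^p$ on compact subsets of $\Omega$. Since $h_n$ is smooth on a neighborhood of $\overline\Omega$, it agrees near $\overline\Omega$ with a function in $C^\infty(R^2)$. This proves Theorem 2.

Now consider the bounded case. The norms $\|\nabla^mv\|_{1,U}$ and $\|\nabla^mh_n\|_{1,U}$ are bounded independently of $n$. By (11) and Lemmas 3 and 4, so is $[\nabla^{m-1}h_n]$. Pick $z_*\in\partial U$ and put $k_n=h_n-T_{z_*}h_n$. By (6), $|k_n|_{\rm low}$ is bounded on $\partial U$ independently of $n$.

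Inequality (9) extends this bound to $\nabla^{m-2}k_n$ on all of $U$. Integrating along the segment from a point of $U$ to a nearest boundary point extends it successively to the lower orders. Our normalization on $B$ then shows that the polynomials $T_{z_*}h_n$ are bounded as well. Therefore

$$\sup_n\,\sup_\Omega|h_n|_{\rm low}<\infty .$$

The derivatives of $h_n-f$ of order at most $m-2$ are thus uniformly bounded and tend to zero in $L^p$ on compact subsets. Since $\Omega$ has finite area, they tend to zero in $L^p(\Omega)$. Together with (12), this gives $h_n\to f$ in $W^{m,p}(\Omega)$.

Conversely, every network has bounded derivatives up to order $m$ on $\Omega$. The two closures in Theorem 1 are therefore equal. ∎

**Proof of Theorem 3(a):** Constants may now depend on $\Omega$ and $\sigma$. We use a second order version of the usual chain argument for John domains (cf. Hajłasz & Koskela, 1998).

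Take a Whitney decomposition of $\Omega$, and fix a square $Q_0$ of it containing $z_0$. Let $Q^*$ be the square $Q$ enlarged by the factor $9/8$. For $u\in W^{2,p}_{\rm loc}(\Omega)$, let $P_Q$ be the affine function with the same mean and mean gradient as $u$ on $Q^*$. We claim that

$$\|u-P_{Q_0}\|_{p,\Omega}\le C\|\nabla^2u\|_{p,\Omega}. \tag{13}$$

The embedding of $W^{2,1}$ into $L^\infty$ on a square gives $|u-P_Q|\le C\int_{Q^*}|\nabla^2u|$ on $Q^*$. If $Q$ has side $r$ and touches $Q'$, it follows that for all $z$,

$$|P_Q(z)-P_{Q'}(z)|\le C\Big(1+\frac{\operatorname{dist}(z,Q)}r\Big)\int_{Q^*\cup Q'^*}|\nabla^2u| .$$

Given $z\in\Omega$, select from the squares met by its John curve a chain of distinct, successively touching squares leading from $z$ to $Q_0$. The curve can meet a square of side $r$ only at times $t\le Cr^{1/\sigma}$. The chain therefore has at most $Cr^{1/\sigma-1}$ squares of side $r$. The union $X_r(z)$ of their enlargements has area at most $Cr^{1+1/\sigma}$ and lies in $\Omega\cap B(z,Cr^{1/\sigma})$.

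Summing along the chain, and using the bounded overlap of the enlarged squares and Hölder's inequality, we obtain

$$|u(z)-P_{Q_0}(z)|\le C\sum_rr^{\frac1\sigma-1}\int_{X_r(z)}|\nabla^2u|\le C\sum_rr^{\frac1\sigma-1+(1+\frac1\sigma)(1-\frac1p)}\|\nabla^2u\|_{p,\Omega\cap B(z,Cr^{1/\sigma})}.$$

Here $r$ runs through the dyadic numbers below a constant. By Fubini's theorem, the last factor has $L^p$ norm in $z$ at most $Cr^{2/(\sigma p)}\|\nabla^2u\|_{p,\Omega}$. The total exponent of $r$ is then

$$\frac{2p+1-\sigma}{\sigma p}>0,$$

and (13) follows.

Now let $f\in W^{m,p}(\Omega)$ and take $g_n$ from Theorem 2. Apply (13) to $u=D^\alpha(f-g_n)$, successively for $|\alpha|=m-2,m-3,\dots,0$. At each stage $\nabla^2u\to0$ in $L^p(\Omega)$, and $P_{Q_0}\to0$ by local convergence. Hence $g_n\to f$ in $W^{m,p}(\Omega)$. ∎

**Proof of Theorem 3(b):** The domain is of the classical rooms and corridors type, arranged to act as a chain of levers. Choose $0<\eta<1/2$ with

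$$\beta:=2p+1+(4p-2)\eta\le\sigma .$$

Put

$$\ell_j=2^{-j},\quad s_j=\ell_j^{1+2\eta},\quad H_j=\ell_j^{2p+1},\quad w_j=\ell_j^\beta,\quad c_j=(-1)^j\ell_j^{-1-2/p-\eta}.$$

The linear functions $c_j(x-\ell_j)$ and $c_{j+1}(x-\ell_{j+1})$ agree at a point $\tau_j=\tau\ell_j$, where $\tau\in(1/2,1)$ does not depend on $j$. Call their common value $d_j$. Then $|d_j|=(1-\tau)\ell_j^{-2/p-\eta}$. Substitution gives

$$|c_j|(\ell_jH_j)^{1/p}=\ell_j^{1-\eta},\qquad\frac{|c_j|}{s_j}(s_jw_j)^{1/p}=\ell_j^\eta, \tag{14}$$

$$H_j^{-1/p}\ell_j^{2-1/p}=w_j^{-1/p}s_j^{2-1/p}=\ell_j^{-2/p}. \tag{15}$$

*The domain.* For a large $j_0$, let $\Omega$ be the union over $j\ge j_0$ of the following rectangles:

- the bar $B_j=(\tau_j+s_j,\ \tau_{j-1}-s_{j-1})\times(-H_j,H_j)$;
- the neck $N_j=[\tau_j-s_j,\ \tau_j+s_j]\times(-w_j,w_j)$, which joins $B_j$ to $B_{j+1}$;
- the square room $R_j=(\tfrac34\ell_j,\tfrac54\ell_j)\times(s_j,\ s_j+\tfrac12\ell_j)$;
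- the stalk $S_j=(\ell_j-w_j,\ \ell_j+w_j)\times[H_j,s_j]$, which joins $B_j$ to $R_j$.

The ratios $w_j/H_j$, $H_j/s_j$ and $s_j/\ell_j$ tend to zero. So for large $j_0$ the rectangles touch only as described. The boundary consists of two disjoint polygonal arcs tending to the origin, the origin itself, and the right end of $B_{j_0}$. Thus $\Omega$ is a Jordan domain.

To check the John condition, start from a point of one of the rectangles. Move straight to the center of a largest square in that rectangle whose closure contains the point. Along this segment $\delta\ge t/\sqrt2$. Then follow the axes of the stalks, bars and necks to $(\ell_{j_0},0)$. While this part of the curve is in a rectangle of index $i$, the length traveled is at most $C\ell_i$ and $\delta\ge\ell_i^\beta/C$. Hence $\Omega$ is $\beta$-John, and therefore $\sigma$-John.

*The target.* Let $Z(x)=c_j(x-\ell_j)$ over $B_j$. Over $N_j$, join the two adjacent linear functions by a smooth cutoff at scale $s_j$. Since they agree at $\tau_j$, we have $|Z'|\le C|c_j|$ and $|Z''|\le C|c_j|/s_j$ there. Let $Y$ be an $(m-2)$-fold primitive of $Z$. Over $B_j$,

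$$Y(x)=Y_j(x)+c_j\frac{(x-\ell_j)^{m-1}}{(m-1)!},$$

where $Y_j$ is a polynomial of degree at most $m-3$, and $Y_j=0$ if $m=2$. Take a smooth $\zeta$ equal to 1 on $(-\infty,1/3]$ and to 0 on $[2/3,\infty)$. Put $f(x,y)=Y(x)$ on the bars and necks, and

$$f(x,y)=Y_j(x)+\zeta(y/s_j)\,c_j\frac{(x-\ell_j)^{m-1}}{(m-1)!}\qquad\text{on }S_j\cup R_j.$$

Then $f\in C^\infty(\Omega)$. On the rectangles of index $j$, its derivatives behave as follows.

- Those of order $m$ are $O(|c_j|/s_j)$ on $N_j\cup S_j$, which has area $O(s_jw_j)$, and vanish elsewhere.
- Those of orders $m-1$ and $m-2$ vanish on $R_j$. They are $O(|c_j|)$ on the rest, which has area $O(\ell_jH_j)$.
- Those of lower order are $O\big(1+\sum_{i\le j}|c_i|\ell_i^2\big)=O\big(\ell_j^{-3/(2p)}\big)$, on a set of area $O(\ell_j^2)$.

With (14), this gives $f\in W^{m,p}(\Omega)$. If $p>2$ and $\eta<1-2/p$, then $\sum|c_i|\ell_i^2<\infty$. The derivatives up to order $m-3$ are then bounded, as stated in Section 3.

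*A separating functional.* For $u\in C^2(\Omega)\cap W^{2,p}(\Omega)$, put $E(u)=\|u\|_{p,\Omega}+\|\nabla^2u\|_{p,\Omega}$. For an axis-parallel square $Q\subset\Omega$, let $\Pi_Q(\xi)$ be the mean over $z\in Q$ of

$$\phi(z)=u(z)+\nabla u(z)\cdot(\xi-z).$$

Then $\Pi_Q$ is affine in $\xi$, and $|\nabla\phi(z)|\le C|\xi-z|\,|\nabla^2u(z)|$. Suppose that $Q$ and $Q'$ have sides at least $b$ and lie in an axis-parallel rectangle $X\subset\Omega\cap B(\xi,l)$. We claim that

$$|\Pi_Q(\xi)-\Pi_{Q'}(\xi)|\le Cb^{-1/p}\,l^{2-1/p}\,\|\nabla^2u\|_{p,X}. \tag{16}$$

To see this, repeatedly double each square inside $X$, the last time by a possibly smaller factor, until its side equals the short side $h$ of $X$. By Poincaré's inequality, a step at side $r$ changes the mean of $\phi$ by at most

$$Cr^{1-2/p}\|\nabla\phi\|_{p,X}\le Cr^{-1/p}l^{1-1/p}\|\nabla\phi\|_{p,X}.$$

These bounds form a geometric series. Sliding a square of side $h$ along $X$ changes the mean by at most $h^{-1}\int_X|\nabla\phi|\le Ch^{-1/p}l^{1-1/p}\|\nabla\phi\|_{p,X}$. This proves (16).

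By (15), the right side of (16) is at most $C\ell_j^{-2/p}E(u)$ in two situations. We speak of a *long move* when $b\ge H_j/C$ and $l\le C\ell_j$, and of a *short move* when $b\ge w_j$ and $l\le Cs_j$.

Let $\Pi_j$ be the affine function belonging to the square of side $2H_j$ centered at $(\ell_j,0)$. Take $\xi=(\tau_j,0)$. A long move carries this square to the left end of $B_j$. Three short moves shrink it to side $2w_j$, pass it through $N_j$, and enlarge it to side $2H_{j+1}$. A long move then brings its center to $(\ell_{j+1},0)$. Hence

$$|\Pi_j(\tau_j,0)-\Pi_{j+1}(\tau_j,0)|\le C\ell_j^{-2/p}E(u). \tag{17}$$

Next take $\xi=(\ell_j,0)$. Three short moves shrink the original square, pass it up through $S_j$, and enlarge it to side $2H_j$ at the bottom of $R_j$. A long move enlarges it to all of $R_j$. The interpolation inequality on a square gives $\ell_j\|\nabla u\|_{p,R_j}\le CE(u)$, and so $|\Pi_{R_j}(\xi)|\le C\ell_j^{-2/p}E(u)$. Therefore

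$$|\Pi_j(\ell_j,0)|\le C\ell_j^{-2/p}E(u). \tag{18}$$

Every affine function $P$ satisfies

$$\frac{P(\tau_j,0)}{d_j}-\frac{P(\tau_{j-1},0)}{d_{j-1}}=\Big(\frac1{d_j}-\frac1{d_{j-1}}\Big)P(\ell_j,0),$$

as one checks for $P=1$, $P=y$ and $P=c_j(x-\ell_j)$. Put $\Lambda_j(u)=\Pi_j(\tau_j,0)/d_j$. Apply the identity to $P=\Pi_j$, and use (18) together with (17) for $j-1$. This yields

$$|\Lambda_j(u)-\Lambda_{j-1}(u)|\le C\ell_j^\eta E(u).$$

Also $|\Lambda_{j_0}(u)|\le CE(u)$. Hence $\Lambda=\lim\Lambda_j$ is a linear functional with $|\Lambda(u)|\le CE(u)$.

If $u\in C^2(R^2)$, the numbers $\Pi_j(\tau_j,0)$ are bounded while $|d_j|\to\infty$, so $\Lambda(u)=0$. On the other hand, $\partial_x^{m-2}f=c_j(x-\ell_j)$ on $B_j$, so $\Lambda_j(\partial_x^{m-2}f)=1$ for all $j$. For every $g\in C^m(R^2)$ we conclude that

$$1=\Lambda\big(\partial_x^{m-2}(f-g)\big)\le C\big(\|\nabla^{m-2}(f-g)\|_{p,\Omega}+\|\nabla^m(f-g)\|_{p,\Omega}\big).\qquad∎$$

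**Proof of Theorem 4:** Let $f\in C_b^m(\Omega)$, and let $\omega$ be a common modulus of continuity for $\nabla^jf$, $j\le m$. Let $P_a$ now be the Taylor polynomial of $f$ at $a$ of degree $m$. With the data of Lemma 1, put

$$u_\varepsilon=\sum_\nu\chi_\nu P_{a_\nu}\in C^\infty(R^2).$$

If $a,b\in K$ and $|a-b|\le\varepsilon$, the segment between them lies in $\Omega$. Taylor's formula then gives $|\nabla^j(P_a-P_b)|\le C\omega(\varepsilon)\varepsilon^{m-j}$ on $B(a,54\varepsilon)$. Exactly as in (4), it follows that

$$|\nabla^j(u_\varepsilon-P_{a_\mu})(z)|\le C\omega(\varepsilon)\varepsilon^{m-j},\qquad z\in A_\mu,\ j\le m.$$

Since $\nabla^jP_{a_\mu}$ and $\nabla^jf$ agree at $a_\mu$, we also have

$$|\nabla^j(P_{a_\mu}-f)(z)|\le C|z-a_\mu|\max_{i\le m}\sup_\Omega|\nabla^if|+\omega(|z-a_\mu|).$$

By Lemma 1(a) and (2), $|z-a_\mu|\to0$ uniformly as $\varepsilon\to0$. Hence $u_\varepsilon\to f$ in $C_b^m(\Omega)$. ∎
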